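# Segmentation Error Determines The Precision Of Gene Expression Ratios In Two-Channel Gaussian Images

Claude

*Autonomous unpublished manuscript*

**Abstract**

Spotted microarray images are segmented in order to measure the ratio of two dye intensities. This paper determines how the precision of that ratio depends on the quality of segmentation. We assume that the two channels are multiples of one unknown spot profile, observed in white Gaussian noise of known variance. Segmentations may be soft, that is, they may give real weights to pixels. Call the energy of a spot minus the mean squared error of a segmentation its *recovered energy*. We show that every segmentation rule gives a ratio estimator whose information is at least the recovered energy. Conversely, every ratio estimator gives a segmentation rule that recovers a matching amount of energy. Both results hold at all profiles simultaneously. For the probability that the error in the dye angle reaches $\delta$, they are exact up to an additive term and a relative change of brightness, each of order $\delta^{1/4}$, with absolute constants. This yields the minimax precision, with its sharp constant, for every class of spots closed under brightening, including classes that cannot be segmented consistently. It also follows that consistent detection of a spot and consistent measurement of its ratio have the same brightness threshold.

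**Key Words:** Detection boundary; Errors in variables; Foreground; Gene expression data; Image segmentation; Minimax efficiency; Nuisance parameters; Selection bias; Spots; Weak instruments.

## 1 Introduction

This paper is about the effect of image segmentation on the measurement for which it is carried out. A spotted microarray produces a red and a green image of each spot. The two images are usually combined, a foreground is estimated from the combination, and the expression level of the gene is computed from the two foreground averages (Chen *et al.* 1997, Yang *et al.* 2002).

Qiu and Sun (2007) proposed a local smoothing procedure for this task, motivated by the belief that reliable expression data require good segmentation. They judged procedures in two ways: by the relative size $d$ of the symmetric difference between the true and estimated foregrounds, and by the variability of the resulting expression levels. They also cautioned that the second measure is a poor guide to segmentation quality. This leaves a basic question. How precisely can expression be measured when the spot is unknown, and is segmentation really what limits that precision?

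Several bodies of work bear on this question. Rates for estimating the boundary itself are well understood (Korostelev and Tsybakov 1993, Mammen and Tsybakov 1995, Li and Ghosal 2017, Kim and Ohn 2026). The ratio problem is an errors-in-variables problem, and is equivalent to a linear instrumental variables problem (Anderson 1976). Efficiency theory is available when the true pixel values are independent draws from one distribution (Bickel and Ritov 1987), or when estimators treat them symmetrically (Strasser 1996). For an unrestricted profile, Bekker (1994) gave the limiting variance of the maximum likelihood estimator, and Mikusheva and Sun (2022) identified the signal strength needed for consistency. Belloni *et al.* (2012) attained the oracle variance for sparse profiles that can be estimated consistently. Closest in spirit to the present work, Golubev and Härdle (2000) and Dalalyan *et al.* (2006) found a nonparametric minimax risk in the second-order term of a semiparametric risk, for smoothness ellipsoids in related models.

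Each of these results on ratios or other finite-dimensional parameters uses a special structure: independence, symmetry, rotational invariance, or a nuisance parameter that can be estimated consistently. A class of faint spots with geometric constraints need not have any of these. To our knowledge, no sharp efficiency bound is available for a general class.

We give such a bound for proportional channels in white Gaussian noise. Up to a vanishing change of brightness, it reads

$$\text{information about the dye angle}\;=\;\text{energy of the spot}\;-\;\text{mean squared error of soft segmentation}.$$

For a flat spot, a segmentation with expected error $d$ therefore gives efficiency at least $1-d$ relative to an oracle who knows the spot. The main result is the converse. From any estimator of the ratio we construct a soft segmentation whose accuracy matches that estimator at every profile. The construction uses the gradient of a smoothed version of the estimator. Thus there is no way to gain precision by avoiding segmentation.

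Section 2 describes the model and the two constructions. Their properties are stated in Section 3 and applied to two classes of spots in Section 4. Section 5 discusses limitations. Proofs of the theorems are in the appendices.

## 2 Segmentation And Ratio Estimation

### 2.1 Formulation of the problem

Consider one grid cell with $N$ pixels, and regard images as vectors in $\mathbb R^N$. The letter $Z$, with or without indices, denotes a standard Gaussian vector, and $\Phi$ is the standard normal distribution function. The green and red images are

$$G=f\cos\varphi+Z_G,\qquad R=f\sin\varphi+Z_R, \tag{1}$$

where $Z_G$ and $Z_R$ are independent. The *profile* $f\in\mathbb R^N$ is unknown. The target is the *dye angle* $\varphi\in[0,\pi/2]$, which determines the expression level $\log_2\tan\varphi$. If $f$ were known, the Fisher information for $\varphi$ would be the energy $\|f\|^2$.

A known noise level is removed by scaling. Unknown backgrounds in a given linear space, such as the constants, are removed by projection, which leaves a model of the form (1) for the projected profile.

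For an angle $a$, put

$$Y_a=G\cos a+R\sin a,\qquad Y_a^\perp=-G\sin a+R\cos a. \tag{2}$$

These images have means $f\cos(\varphi-a)$ and $f\sin(\varphi-a)$, and independent standard noises.

A *segmentation rule* is a measurable, possibly randomized, map $\widehat f:\mathbb R^N\to\mathbb R^N$ applied to a single image. Its *recovered energy* at $f$ is

$$J(\widehat f,f)=\left(\|f\|^2-E\|\widehat f(f+Z)-f\|^2\right)_+ . \tag{3}$$

Its *weights* are $w=\widehat f/\|\widehat f\|$. Here and below, the direction of the zero vector is a fixed unit vector. Since $2t\langle w,f\rangle-t^2\le\langle w,f\rangle_+^2$ for $t\ge0$,

$$J(\widehat f,f)\le E\langle w(f+Z),f\rangle_+^2. \tag{4}$$

For example, let $f=\Delta 1_\Omega$ and $\widehat f=\Delta1_{\widehat\Omega}$. Then $J(\widehat f,f)=\|f\|^2(1-Ed)_+$, where $d=|\Omega\triangle\widehat\Omega|/|\Omega|$ is the measure used by Qiu and Sun (2007). The weights do not involve the unknown height $\Delta$.

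### 2.2 Selection bias, and two tools

Averaging both channels over an estimated foreground can give an inconsistent estimator. Suppose that a fixed fraction $q$ of the pixels have a fixed height $\Delta$, and that the foreground is estimated by thresholding $Y_{\pi/4}$ at $t$. Write $v=\varphi-\pi/4$ and $m=\Delta\cos v$. By the law of large numbers, the angle $\widehat\varphi$ of the two foreground averages satisfies

$$\tan(\widehat\varphi-\pi/4)\ \longrightarrow\ \frac{qm\,\Phi(m-t)}{qm\,\Phi(m-t)+q\Phi'(t-m)+(1-q)\Phi'(t)}\,\tan v .$$

Every ratio is pulled toward one, because the noise that selected the pixels is also averaged.

Our constructions avoid this by two standard tools. Fix $\varepsilon\in(0,1/4)$.

*Splitting* (cf., Rasines and Young 2023). Let $X=f+Z$, and let $c=(c_1,\dots,c_k)^T$ have norm at most one. At each pixel, independently generate $(U_1,\dots,U_k)$ from $N(0,I-cc^T)$. The images $c_iX+U_i$ are then independent and distributed as $c_if+Z$.

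*Selection.* Given unit vectors $e_1,e_2,\dots$ and an image $V$, we say that $V$ *selects* the first $e_k$ that maximizes

$$\langle e_k,V\rangle-z_k,\qquad z_k=\sqrt{2\log(4k^2/\varepsilon)}. \tag{5}$$

The maximum exists because $z_k\to\infty$.

### 2.3 From a segmentation rule to an estimator

Let a segmentation rule with weights $w$ be given. We combine the channels at nearly the true angle, segment that combination, and read the remaining angle from the orthogonal combination. The independence in (2) was used in a similar way by Kleibergen (2002), and the use of held-out data follows Angrist and Krueger (1995).

**Procedure A.**

1. Let $Y=(G,R)$ and generate a pair $U$ of independent pure noise images. Put $Y'=\sqrt{1-\varepsilon}\,Y+\sqrt\varepsilon\,U$ and $Y''=(G'',R'')=\sqrt\varepsilon\,Y-\sqrt{1-\varepsilon}\,U$.
2. Draw $\omega$ uniformly from $[0,\varepsilon)$, and form the grid $(\omega+\varepsilon\mathbb Z)\cap[-\varepsilon,\pi/2+\varepsilon]$.
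3. For each grid angle $a$, split $Y_a'$ into $X_a$ and $V_a$ with coefficients $\rho=1-\varepsilon$ and $\sqrt\varepsilon$. Let $V_a$ select $w_a$ from the vectors $w(\rho X_a+\sqrt{1-\rho^2}\,Z_k)$, $k\ge1$, computed with fresh randomness.
4. Among the planar vectors $H_a=(\langle w_a,G''\rangle,\langle w_a,R''\rangle)/\sqrt\varepsilon$, take the longest. Let $\widetilde\varphi\in[-\pi/4,3\pi/4)$ be the angle of the line it spans, and let $\widehat a$ be the grid angle nearest to $\widetilde\varphi$.
5. With $T_a=\langle w_a,Y_a^\perp\rangle$ and $D_a=\langle w_a,Y_a''\rangle/\sqrt\varepsilon$, output
$$\varphi^*=\widehat a+\arctan(T_{\widehat a}/D_{\widehat a}).$$

### 2.4 From an estimator to a segmentation rule

Now let $\widehat\varphi$ be any estimator, possibly randomized. Fix $0<\delta\le\varepsilon^4$ and an interval $I\subset[0,\pi/2]$ of length at least $\delta/\varepsilon$.

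For $x,y\in\mathbb R^N$, draw $a$ uniformly from $I$, and apply $\widehat\varphi$ to the pair of images for which $Y_a=x$ and $Y_a^\perp=y$. Let $\chi(x,y)$ be the probability that the result exceeds $a$, and put

$$\psi_x(y)=\tfrac12\{1+\chi(x,y)-\chi(x,-y)\}. \tag{6}$$

We write the profile of the image to be segmented as $(1+\varepsilon)f$.

**Procedure B.**

1. Let $M=\lceil\varepsilon^{-2}\rceil$. Split the image into independent images: $X_0$ with profile $f\cos\delta$; $W_1,\dots,W_M$ with profile $f\sin\delta$; and $V,V'$ with profile $\sqrt{\varepsilon/2}\,f$. This is possible since $1+M\delta^2+\varepsilon\le(1+\varepsilon)^2$.
2. Take $\psi=\psi_{X_0}$, and let $u(t,y)=E_Z\,\psi(y+\sqrt{1-t}\,Z)$ for $0\le t<1$.
3. Let $W_i(t)$ be $tW_i$ plus an independent standard Brownian bridge in $\mathbb R^N$. Let $e^i_t$ be the direction of $\nabla u(t,W_i(t))$.
4. Draw $t_1,t_2,\dots$ independently and uniformly from $[0,1)$. Let $V$ select $w$ from the list $e^1_{t_1},\dots,e^M_{t_1},e^1_{t_2},\dots,e^M_{t_2},\dots$.
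5. Output $\widehat f=(1+\varepsilon)\sqrt{2/\varepsilon}\,\langle w,V'\rangle\,w$.

Smoothed gradients are used in machine learning to display the pixels on which a classifier relies (Smilkov *et al.* 2017). Here they are shown to locate the spot as well as the estimator's precision requires.

## 3 Some Statistical Properties

Throughout this section, $0<\varepsilon<1/4$ and $0<\delta\le\varepsilon^4$. The letter $C$ denotes absolute constants. In particular, $C$ does not depend on $N$, on the profile, or on the given rule or estimator.

**Theorem 3.1** *Assume model (1). Let $\widehat f$ be any segmentation rule, with weights $w$, and let $\varphi^*$ be given by Procedure A. For $f\in\mathbb R^N$, put*

$$J_*=\inf_{1-3\varepsilon\le\lambda\le1}E\langle w(\lambda f+Z),\lambda f\rangle_+^2\ \ge\ \inf_{1-3\varepsilon\le\lambda\le1}J(\widehat f,\lambda f).$$

*Then, for every $f$ and every $\varphi\in[0,\pi/2]$,*

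$$P_{f,\varphi}(|\varphi^*-\varphi|\ge\delta)\le2\Phi(-\delta\sqrt{J_*})+C\varepsilon. \tag{7}$$

*If $J_*\ge\varepsilon^{-6}$, the distribution function of $D_{\widehat a}(\varphi^*-\varphi)$ is uniformly within $C\varepsilon$ of $\Phi$.*

So $\varphi^*$ is as concentrated as a normal estimator with variance $1/J_*$, and $1/D_{\widehat a}$ serves as its standard error. The next theorem is the converse.

**Theorem 3.2** *Assume model (1). Let $\widehat\varphi$ be any estimator, and let $\widehat f$ be given by Procedure B. Then, for every $f\in\mathbb R^N$,*

$$\frac1{|I|}\int_I P_{f,\varphi}(|\widehat\varphi-\varphi|\ge\delta)\,d\varphi\ \ge\ 2\Phi\left(-\delta\sqrt{J(\widehat f,(1+\varepsilon)f)}\right)-C\varepsilon. \tag{8}$$

No prior distribution and no maximum over profiles appears in (8). Applying Procedure B and then Procedure A turns any estimator $\widehat\varphi$ into a segmentation-based estimator $\varphi^*$ such that, for all $f$ and $\varphi$,

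$$P_{f,\varphi}(|\varphi^*-\varphi|\ge\delta)\le\sup_{1-4\varepsilon\le\lambda\le1}\frac1{|I|}\int_IP_{\lambda f,a}(|\widehat\varphi-a|\ge\delta)\,da+C\varepsilon .$$

In this sense the segmentation-based estimators form an approximately complete class.

A nonempty set $\mathcal F\subset\mathbb R^N$ is *closed under brightening* if $\lambda\mathcal F\subset\mathcal F$ for all $\lambda\ge1$. Define

$$J(\mathcal F)=\sup_{\widehat f}\inf_{f\in\mathcal F}J(\widehat f,f),\qquad Q_\delta(\mathcal F)=\inf_{\widehat\varphi}\ \sup_{f\in\mathcal F,\ \varphi\in[0,\pi/2]}P_{f,\varphi}(|\widehat\varphi-\varphi|\ge\delta).$$

The first quantity concerns only the segmentation of one image. The second concerns only gene expression.

**Theorem 3.3** *In model (1), for every class $\mathcal F$ closed under brightening,*

$$2\Phi\left(-\delta\sqrt{J((1+\varepsilon)\mathcal F)}\right)-C\varepsilon\ \le\ Q_\delta(\mathcal F)\ \le\ 2\Phi\left(-\delta\sqrt{J((1-3\varepsilon)\mathcal F)}\right)+C\varepsilon. \tag{9}$$

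*In particular, let $\mathcal F_n$ be such classes, in any dimensions. Suppose that $J_n=J(\mathcal F_n)\to\infty$, and that $J(c_n\mathcal F_n)/J_n\to1$ whenever $c_n\to1$. Then*

$$Q_{x/\sqrt{J_n}}(\mathcal F_n)\to2\Phi(-x)\quad\text{for every }x>0, \tag{10}$$

*and one sequence of estimators attains this limit for all $x$.*

When (10) holds, we call $1/J_n$ the *minimax variance*. The recovered energy may be any fraction of the total energy, even a vanishing one.

Finally, we relate measurement to detection. A test of $f=0$ is a measurable function $\psi:\mathbb R^N\to[0,1]$, with size $E\psi(Z)$ and power $E\psi(f+Z)$.

**Theorem 3.4** *(a) For every test of size $\Phi(-z)$, $z>0$, there is a segmentation rule $\widehat f$ such that*

$$\sqrt{J(\widehat f,(1+\varepsilon)f)}\ge(1-4\varepsilon)z-C/\varepsilon$$

*at every $f$ where the power is at least $1-\varepsilon$.*

*(b) For any sequence of classes $\mathcal F_n$ closed under brightening, the following are equivalent.*

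*(i) For each $c>1$, there are tests whose size tends to 0 and whose power tends to 1 uniformly on $c\mathcal F_n$.*

*(ii) For each $c>1$, $J(c\mathcal F_n)\to\infty$.*

*(iii) For each $c>1$, the angle in model (1) can be estimated consistently, uniformly over $f\in c\mathcal F_n$ and $\varphi\in[0,\pi/2]$.*

Part (a) and Theorem 3.1 have a simple reading. Suppose that some method reliably detects a spot at $z$ standard deviations, with $z$ large. Then the dye angle of that spot can be measured with standard error about $1/z$ or less, provided detection remains reliable when the spot is slightly dimmer.

## 4 Two Applications

### 4.1 Spots with closed boundary curves

Following Qiu and Sun (2007), let the foreground $\Omega$ consist of the pixels of an $n\times n$ grid whose polar coordinates satisfy $r_1(\theta)\le r\le r_2(\theta)$. This covers ordinary spots ($r_1=0$) and "donut" spots. Suppose that the radius functions lie in a fixed equicontinuous family, that the spot lies inside the cell, and that $r_2-r_1$ has a fixed positive lower bound. Let $\mathcal F_n$ consist of the profiles $\Delta1_\Omega$, $\Delta>0$, with energy at least $\mathcal E_n$, where $\mathcal E_n\to\infty$.

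Fix $\eta>0$. By the Arzelà–Ascoli theorem, there are $K(\eta)$ foregrounds such that, for large $n$, every $\Omega$ differs from one of them in at most $\eta|\Omega|$ pixels. Projection onto the span of their indicators has mean squared error at most $\eta\|f\|^2+K(\eta)$. Hence $J(\mathcal F_n)/\mathcal E_n\to1$, and the same argument applies to $c_n\mathcal F_n$.

By Theorem 3.3, the minimax variance is the oracle variance $1/\mathcal E_n$. This holds whenever $n\Delta\to\infty$, so the contrast may be far below the noise level.

### 4.2 Spots without a shape restriction

Let $\mathcal F$ consist of the profiles whose entries are either 0 or at least $\Delta$, with at least $k$ nonzero entries. Assume that $q=k/N\le1/2$. With $\xi\sim N(0,1)$, put

$$p(x)=\frac{qe^{\Delta x-\Delta^2/2}}{1-q+qe^{\Delta x-\Delta^2/2}},\qquad h=h(q,\Delta)=E\,p(\Delta+\xi).$$

We claim that, as $k\to\infty$,

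$$k\Delta^2h\le J(\mathcal F)\le(1+o(1))\,\Delta^2\left(kh+\sqrt{kh}\right). \tag{11}$$

For the lower bound, apply $\Delta p$ to each pixel. A pixel of height $y$ contributes

$$g(y)=E\{2y\Delta p(y+\xi)-\Delta^2p(y+\xi)^2\}$$

to (3). We have $g(0)<0<g(\Delta)$, and differentiation shows that $g$ increases on $[\Delta,\infty)$. So the total is at least $kg(\Delta)+(N-k)g(0)$. This equals $k\Delta^2h$, because $\Delta p$ is the posterior mean of a height that is $\Delta$ with probability $q$ and 0 otherwise.

For the upper bound, give the pixels height $\Delta$ independently with probability $q'=(1+k^{-1/3})q$, and height 0 otherwise. Then $f\in\mathcal F$ with probability $1-o(1)$. The posterior mean $m$ of $f$ satisfies

$$E\|m\|^2=Nq'\Delta^2h(q',\Delta)\le(1+o(1))k\Delta^2h.$$

The pixels are independent under the posterior, each with variance at most $\Delta\|m\|$. So $E\langle w,f\rangle^2\le E\|m\|^2+\Delta E\|m\|$ for any weights $w$. Together with (4), this proves (11).

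For fixed $q$ and $\Delta$, Theorem 3.3 now gives the minimax variance $1/(k\Delta^2h)$. Thus the exact efficiency relative to the oracle is $h(q,\Delta)$. This is the setting in which the usual estimator was shown to be inconsistent in Section 2.2.

Next, let $k\sim N^{1-\beta}$ and $\Delta=\sqrt{2r\log N}$, with $0<\beta<1$ and $r>0$. Then $h=N^{b+o(1)}$, where $b=\max_x\{\min(0,r-\beta+2x\sqrt r)-x^2\}$. Therefore $kh=N^{s+o(1)}$, with

$$s=\begin{cases}1-2\beta+2r,& r\le\beta/3,\\ 1-(\beta+r)^2/(4r),&\beta/3\le r\le\beta,\\ 1-\beta,& r\ge\beta.\end{cases}$$

By (9) and (11), the minimax error is $N^{-s/2+o(1)}$ if $s>0$, and no uniformly consistent estimator exists if $s<0$. The curve $s=0$ is the detection boundary of Ingster (1997) and Donoho and Jin (2004), as Theorem 3.4 requires. Between that curve and $r=\beta$, the ratio can be measured at a polynomial rate, although only a vanishing fraction of the spot's energy can be recovered.

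## 5 Concluding Remarks

In model (1), measuring gene expression and segmenting the spot are equivalent problems. A solution to either can be converted into a solution to the other, with no loss in the leading constant after a vanishing change of brightness. Since the proofs use no geometry, they also apply to Gaussian errors-in-variables and instrumental variables models of the form (1), under any restriction on the nuisance vector that is closed under brightening.

The results have several limitations. They require proportional channels and Gaussian noise with a known variance that is the same at all pixels. The unequal foreground and background variances considered by Qiu and Sun (2007) are not covered. The converse produces real weights, and we do not claim that hard masks always suffice. The error terms have not been optimized, and no bound on computing time is given for the selection steps or the gradients. Practical versions of the two procedures, and their numerical study, remain to be developed.

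## Appendix

## A Two Elementary Lemmas

**Lemma A.1** *Let $V=cf+Z$, $c>0$, be independent of the unit vectors $e_1,e_2,\dots$, and let $V$ select $w$. With probability at least $1-\varepsilon$,*

$$\langle w,f\rangle\ge\langle e_k,f\rangle-2z_k/c\quad\text{for all }k.$$

*Proof.* The inequalities $|\langle e_k,Z\rangle|\le z_k$ all hold except with probability at most $\sum_k\varepsilon/(2k^2)\le\varepsilon$. If they hold and $w=e_l$, then

$$c\langle w,f\rangle\ge\langle e_l,V\rangle-z_l\ge\langle e_k,V\rangle-z_k\ge c\langle e_k,f\rangle-2z_k.\qquad\square$$

**Lemma A.2** *If a random variable $x$ satisfies $Ex_+^2\ge b^2$ with $b\ge1$, then there is an integer $j\ge1$ such that $P(x\ge b+j-2)\ge1/(4j^3)$.*

*Proof.* Put $x_j=b+j-2$. Then $x_{j+1}^2-x_j^2=2b+2j-3\le2bj$, so

$$b\le b^2-x_1^2\le E(x_+^2-x_1^2)_+\le2b\sum_{j\ge1}jP(x\ge x_j).$$

Since $\sum_j1/(4j^2)<1/2$, the claim follows. $\square$

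A large second moment may come from rare large values. Lemma A.2 shows that the number of candidates needed to find such a value is only polynomial in its excess $j$. The penalty in (5) grows much more slowly than $j$.

## B Proof Of Theorem 3.1

We first show that Step 3 of Procedure A turns a second moment into a bound that holds with high probability. We use the reverse hypercontractive inequality of Borell (1982), in its two-function form (cf., Mossel *et al.* 2006). If $Z'=\rho Z+\sqrt{1-\rho^2}\,Z_1$, with $Z_1$ independent of $Z$ and $\rho=1-\varepsilon$, then for nonnegative measurable $F_1,F_2$,

$$E\{F_1(Z)F_2(Z')\}\ge\left(EF_1(Z)^\varepsilon\right)^{1/\varepsilon}\left(EF_2(Z)^\varepsilon\right)^{1/\varepsilon}. \tag{12}$$

**Lemma B.1** *Apply Step 3 of Procedure A to an image with profile $g$, and call the result $w^+$. If $b=\{E\langle w(\rho^2g+Z),g\rangle_+^2\}^{1/2}\ge1$, then*

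$$P\left(\langle w^+,g\rangle\ge b-C\varepsilon^{-2}\right)\ge1-3\varepsilon.$$

*Proof.* Each candidate $e_k$ is distributed as $w(\rho^2g+Z)$. Take $j$ from Lemma A.2, put $p=1/(4j^3)$, and call $e_k$ successful if $\langle e_k,g\rangle\ge b+j-2$.

Write the first split image as $\rho g+Z$. Given $Z$, the candidates are independent with a common success probability $q(Z)$. Let $B=\{q(Z)<(p\varepsilon)^{1/\varepsilon}\}$. Apply (12) with $F_1=1_B$, and with $F_2(z)$ the success probability of $w(\rho^2g+z)$. Since $F_2^\varepsilon\ge F_2$, we get

$$(p\varepsilon)^{1/\varepsilon}\ge E\{1_Bq(Z)\}\ge(P(B)\,p)^{1/\varepsilon}.$$

Hence $P(B)\le\varepsilon$.

Outside $B$, one of the first $K=\lceil\varepsilon^{-1}(p\varepsilon)^{-1/\varepsilon}\rceil$ candidates is successful, except with probability $e^{-1/\varepsilon}\le\varepsilon$. We have $z_K\le C\varepsilon^{-1/2}\sqrt{\log(j/\varepsilon)}$. By Lemma A.1 with $c=\sqrt\varepsilon$, with probability at least $1-3\varepsilon$,

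$$\langle w^+,g\rangle\ge b+j-2-C\varepsilon^{-1}\sqrt{\log(j/\varepsilon)}.$$

Finally, $\sqrt{\log(j/\varepsilon)}\le\sqrt j+\varepsilon^{-1/2}$ and $C\varepsilon^{-1}\sqrt j\le j+C^2\varepsilon^{-2}$. $\square$

We now prove the theorem. By enlarging $C$, we may assume that $\varepsilon$ is smaller than any given absolute constant. If $J_*<\varepsilon^{-6}$, then $\delta\sqrt{J_*}<\varepsilon$ and (7) is trivial. So assume that $J_*\ge\varepsilon^{-6}$.

The pairs $Y'$ and $Y''$ are independent, and follow (1) with profiles $\sqrt{1-\varepsilon}\,f$ and $\sqrt\varepsilon\,f$. Let $a$ be the grid angle nearest to the true $\varphi$, and put

$$v=\varphi-a,\qquad\kappa=\langle w_a,f\rangle.$$

The variable $v$ depends only on $\omega$ and is uniform on $[-\varepsilon/2,\varepsilon/2]$.

*The size of $\kappa$.* Given $\omega$, the image $Y_a'$ has profile $g=\sqrt{1-\varepsilon}\,f\cos v$. Thus $\rho^2g=\lambda f$, where $\lambda=(1-\varepsilon)^{5/2}\cos v\in[1-3\varepsilon,1]$. The number $b$ in Lemma B.1 is therefore at least $\sqrt{J_*}$. With probability at least $1-3\varepsilon$,

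$$\kappa\ge\sqrt{J_*}-C\varepsilon^{-2}\ge(1-C\varepsilon)\sqrt{J_*}\ge\varepsilon^{-3}/2. \tag{13}$$

*The pilot angle.* For every grid angle $a'$, given $w_{a'}$,

$$H_{a'}=\langle w_{a'},f\rangle(\cos\varphi,\sin\varphi)+\zeta_{a'},\qquad\zeta_{a'}\sim N(0,\varepsilon^{-1}I_2).$$

There are at most $C/\varepsilon$ grid angles, and $P(\|\zeta_{a'}\|>\varepsilon^{-3/4})=\exp(-\varepsilon^{-1/2}/2)$. So all these noise vectors have length at most $\varepsilon^{-3/4}$, except with probability $\varepsilon$.

In that case, and under (13), the longest $H_{a'}$ has length at least $\varepsilon^{-3}/4$. It lies within $\varepsilon^{-3/4}$ of the line at angle $\varphi$. Hence $|\widetilde\varphi-\varphi|\le C\varepsilon^{9/4}<\varepsilon^2$. Also, $|v|\le\varepsilon/2-\varepsilon^2$ with probability $1-2\varepsilon$. Therefore

$$P(\widehat a=a)\ge1-C\varepsilon. \tag{14}$$

*The final step.* Given $\omega$, the images $Y_a'$, $Y_a''$ and $Y_a^\perp$ are independent. The weights $w_a$ depend only on the first of them and on auxiliary randomness. So, given $(\omega,w_a)$,

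$$T_a=\kappa\sin v+\xi_1,\qquad D_a=\kappa\cos v+\xi_2/\sqrt\varepsilon,$$

where $\xi_1,\xi_2$ are independent standard normal variables. On the event $\widehat a=a$,

$$\tan(\varphi^*-\varphi)=\frac{T_a\cos v-D_a\sin v}{D_a\cos v+T_a\sin v}=\frac{\xi_1\cos v-\varepsilon^{-1/2}\xi_2\sin v}{\kappa+\varepsilon^{-1/2}\xi_2\cos v+\xi_1\sin v}.$$

The last numerator equals $s\xi$, where $\xi\sim N(0,1)$ and $s^2=\cos^2v+\varepsilon^{-1}\sin^2v\in[1,1+\varepsilon]$. Except with probability $3\varepsilon$, each of $|\xi|,|\xi_1|,|\xi_2|$ is at most $\varepsilon^{-1/2}$. Under (13), $T_a/D_a$ is then $O(\varepsilon)$, so $\varphi^*-\varphi$ lies on the principal branch of the tangent.

Combining this with (13) and (14), with probability at least $1-C\varepsilon$ we have

$$\varphi^*-\varphi=(1+O(\varepsilon))\,\xi/\kappa,\qquad D_{\widehat a}=(1+O(\varepsilon))\,\kappa,\qquad\kappa\ge(1-C\varepsilon)\sqrt{J_*},$$

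with absolute implied constants. Both assertions follow, since $x\Phi'(x)$ is bounded. $\square$

## C Proof Of Theorem 3.2

By the Neyman–Pearson lemma, a test of size $\alpha$ has power at most $\Phi(\Phi^{-1}(\alpha)+\|\mu\|)$ at a signal $\mu$. The key lemma replaces $\|\mu\|$ by the part of the signal that lies along the test's own smoothed gradient. The process $p_t$ in its proof is familiar from Gaussian isoperimetry (Barthe and Maurey 2000, Eldan 2015). The comparison of an adapted drift with a fixed Gaussian shift also appears in Smith and Thakurta (2022).

**Lemma C.1** *Let $\psi:\mathbb R^N\to[0,1]$ be measurable, with $\alpha=E\psi(Z)\in(0,1)$. Put $u(t,y)=E\psi(y+\sqrt{1-t}\,Z)$. Let $W(t)=t\mu+B_t$, where $B$ is a standard Brownian motion in $\mathbb R^N$. Let $e_t$ be the direction of $\nabla u(t,W(t))$, and put*

$$A=\int_0^1\langle e_t,\mu\rangle_+^2\,dt.$$

*Then, for every $b>0$,*

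$$P(A\ge b^2)\ge E\psi(\mu+Z)-\Phi\left(\Phi^{-1}(\alpha)+b\right). \tag{15}$$

*Proof.* Put $p_t=u(t,W(t))$ for $t<1$, and $p_1=\psi(W(1))$. Then $p_0=\alpha$. When $\mu=0$, martingale convergence gives $p_t\to p_1$ almost surely as $t\uparrow1$. The same holds for every $\mu$, since the laws of the paths on $[0,1]$ are equivalent.

Let $h_t=\langle e_t,\mu\rangle_+$ for $t<1$. For $t\ge1$, let $h_t=1$ and let $e_t$ be a fixed unit vector. By Lévy's characterization, $\beta_t=\int_0^t\langle e_s,dB_s\rangle$ is a real Brownian motion. The function $u$ is smooth for $t<1$ and solves the backward heat equation. So Itô's formula gives

$$dp_t=\|\nabla u(t,W(t))\|\,\left(d\beta_t+\langle e_t,\mu\rangle\,dt\right),\qquad t<1. \tag{16}$$

Let $\tau$ be the first time at which $\int_0^th_s^2\,ds=b^2$. Then $\tau\le1+b^2$. By the Dambis–Dubins–Schwarz theorem, $\xi=b^{-1}\int_0^\tau h_s\,d\beta_s$ is standard normal. Define a probability $\widetilde P$ by

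$$d\widetilde P/dP=\exp(-b\xi-b^2/2).$$

Under $\widetilde P$, the variable $\xi$ has law $N(-b,1)$, and $\beta_t+\int_0^{t\wedge\tau}h_s\,ds$ is a Brownian motion by Girsanov's theorem.

Since $\langle e_t,\mu\rangle\le h_t$, equation (16) shows that $p_{t\wedge\tau}$, $t<1$, is a local supermartingale under $\widetilde P$. It is bounded, so letting $t\uparrow1$ gives $\widetilde E\,p_{\tau\wedge1}\le\alpha$. Thus $p_{\tau\wedge1}$ is a randomized test of $\widetilde P$ against $P$ with size at most $\alpha$. The most powerful such test rejects for large $\xi$, and therefore

$$E\,p_{\tau\wedge1}\le\Phi\left(\Phi^{-1}(\alpha)+b\right).$$

On $\{A<b^2\}$ we have $\tau>1$, so $p_{\tau\wedge1}=\psi(W(1))$. Hence $E\psi(W(1))\le E\,p_{\tau\wedge1}+P(A\ge b^2)$, which is (15). $\square$

**Lemma C.2** *Apply Steps 4 and 5 of Procedure B to $M\le2\varepsilon^{-2}$ measurable curves $e^i_t$ of unit vectors, independent of $(V,V')$. Put $L=\max_i(\int_0^1\langle e_t^i,f\rangle_+^2\,dt)^{1/2}$ and $\kappa=\langle w,f\rangle$. Then, conditionally on the curves, $\kappa_+\ge L-C/\varepsilon$ with probability at least $1-2\varepsilon$. Moreover,*

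$$J(\widehat f,(1+\varepsilon)f)\ge E\kappa^2-2/\varepsilon. \tag{17}$$

*Proof.* The first claim is trivial if $L<1$. Otherwise, apply Lemma A.2 to $\langle e_t^i,f\rangle$, with $i$ the maximizing index and $t$ uniform. Except with probability $e^{-1/\varepsilon}\le\varepsilon$, one of the first $M\lceil4j^3/\varepsilon\rceil$ candidates has inner product at least $L+j-2$ with $f$. By Lemma A.1, except with further probability $\varepsilon$,

$$\kappa\ge L+j-2-C\varepsilon^{-1/2}\sqrt{\log(j/\varepsilon)}\ge L-C/\varepsilon .$$

The last step is as in Lemma B.1.

Given $w$, the variable $\widehat\kappa=\sqrt{2/\varepsilon}\,\langle w,V'\rangle$ has law $N(\kappa,2/\varepsilon)$. So

$$\|f\|^2-E\|\widehat\kappa w-f\|^2=E(2\widehat\kappa\kappa-\widehat\kappa^2)=E\kappa^2-2/\varepsilon.$$

Taking the positive part and multiplying by $(1+\varepsilon)^2$ gives (17). $\square$

We now prove the theorem. Denote the left side of (8) by $\overline P$, and let $\Pi=E\{\psi_{X_0}(W_1)\mid X_0\}$.

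For fixed $a$, the pair with $Y_a=X_0$ and $Y_a^\perp=\pm W_1$ follows (1) with profile $f$ and angle $a\pm\delta$. Formula (1) defines a distribution for every real angle. By (6),

$$2(1-E\Pi)=\frac1{|I|}\int_I\left\{P_{f,a+\delta}(\widehat\varphi\le a)+P_{f,a-\delta}(\widehat\varphi>a)\right\}da\le\overline P+\frac{2\delta}{|I|}\le\overline P+2\varepsilon. \tag{18}$$

The first inequality follows by shifting each of the two integrals by $\delta$.

Condition on $X_0$. Since $\psi_{X_0}(y)+\psi_{X_0}(-y)=1$, this test has size $1/2$. Define $b\ge0$ by $\Phi(b)=\max(1/2,\Pi-\varepsilon)$.

If $b>0$, apply Lemma C.1 with $\mu=f\sin\delta$. Each of the $M$ independent paths has $A\ge b^2$ with probability at least $\varepsilon$. Hence $L\ge b/\sin\delta\ge b/\delta$, except with probability $(1-\varepsilon)^M\le\varepsilon$. If $b=0$, the bound $L\ge b/\delta$ is trivial.

By Lemma C.2 and $\delta\le\varepsilon^4$, we have $\delta\kappa_+\ge b-C\varepsilon$ with conditional probability at least $1-3\varepsilon$. Therefore

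$$E\{\Phi(-\delta\kappa_+)\mid X_0\}\le\Phi(-b)+C\varepsilon\le1-\Pi+C\varepsilon.$$

Together with (18), this gives

$$\overline P\ge2E\Phi(-\delta\kappa_+)-C\varepsilon.$$

The function $x\mapsto\Phi(-\delta\sqrt x)$ is convex and decreasing on $[0,\infty)$. Write $J=J(\widehat f,(1+\varepsilon)f)$. By Jensen's inequality and (17),

$$E\Phi(-\delta\kappa_+)\ge\Phi\left(-\delta\sqrt{J+2/\varepsilon}\right)\ge\Phi(-\delta\sqrt J)-\delta\sqrt{2/\varepsilon}.$$

This proves (8). $\square$

## D Proofs Of Theorems 3.3 And 3.4

*Theorem 3.3.* For the lower bound in (9), apply Theorem 3.2 with $I=[0,\pi/2]$ and take the supremum over $f\in\mathcal F$. The rule from Procedure B satisfies $\inf_{f\in\mathcal F}J(\widehat f,(1+\varepsilon)f)\le J((1+\varepsilon)\mathcal F)$.

For the upper bound, note that $\lambda f\in(1-3\varepsilon)\mathcal F$ whenever $f\in\mathcal F$ and $\lambda\ge1-3\varepsilon$. Apply Theorem 3.1 to rules that approach the supremum defining $J((1-3\varepsilon)\mathcal F)$.

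For (10), take $\varepsilon_n=J_n^{-1/10}$. For each fixed $x$, eventually $x/\sqrt{J_n}\le\varepsilon_n^4$. Procedure A does not depend on $\delta$, so one sequence of estimators serves for all $x$. $\square$

*Theorem 3.4(a).* Split the image with profile $(1+\varepsilon)f$ into $W_1$, with profile $f$, and $V,V'$ as in Procedure B. Run Steps 2–5 with $M=1$ and with $\psi$ equal to the given test.

We may assume that $b=z-\sqrt{2\log(1/\varepsilon)}$ is positive, since otherwise the claim is trivial. By Lemma C.1, $P(L\ge b)\ge1-2\varepsilon$. By Lemma C.2, $\kappa_+\ge z-C/\varepsilon$ with probability at least $1-4\varepsilon$, and

$$J(\widehat f,(1+\varepsilon)f)\ge(1-4\varepsilon)(z-C/\varepsilon)_+^2-2/\varepsilon.$$

Taking square roots gives the claim.

*Theorem 3.4(b).* Fix $c>1$. In each implication, $\varepsilon$ is fixed and small.

(i) implies (ii). Apply part (a) to the tests for $c(1+\varepsilon)^{-1}\mathcal F_n$. Their values of $z$ tend to infinity.

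(ii) implies (i). Split the image with coefficients $\sqrt{1-\varepsilon}$ and $\sqrt\varepsilon$. Put $c'=c(1-\varepsilon)^{5/2}>1$, and take rules whose recovered energy tends to infinity uniformly on $c'\mathcal F_n$. Apply Step 3 of Procedure A to the first image to get $w^+$. Reject if the inner product of $w^+$ with the second image exceeds $\varepsilon^{-1/2}$. When $f=0$, this statistic is standard normal, so the size is at most $\varepsilon$. By (4) and Lemma B.1, the power on $c\mathcal F_n$ is at least $1-3\varepsilon-o(1)$. Now let $\varepsilon\to0$ slowly.

(ii) implies (iii). By (9), $\limsup_nQ_\delta(c\mathcal F_n)\le C\varepsilon$ for every $\delta\le\varepsilon^4$. Since $Q_\delta$ is nonincreasing in $\delta$ and $\varepsilon$ is arbitrary, $Q_\delta(c\mathcal F_n)\to0$ for every $\delta>0$. A diagonal argument gives uniformly consistent estimators.

(iii) implies (ii). Apply the lower bound in (9) to $c(1+\varepsilon)^{-1}\mathcal F_n$, with $C\varepsilon<1/2$. It gives

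$$\liminf_n\ \delta\sqrt{J(c\mathcal F_n)}\ge\Phi^{-1}(3/4)$$

for every fixed $\delta\le\varepsilon^4$. Letting $\delta\to0$ completes the proof. $\square$
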